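# Codifferentiability of the main functional of the calculus of variations: a criterion in the scalar case and a counterexample in the vector case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional $\int_\Omega f(x,u,\nabla u)\,dx$ is studied on $W^{1,p}(\Omega,\mathbb R^m)$, where $\Omega$ is any open set and $1\le p\le\infty$. We assume that along a given function $u$ the integrand has a Lipschitz directional derivative with suitably integrable constants, and that the difference quotients have integrable majorants. For $m=1$ the functional is shown to be codifferentiable at $u$ if and only if, almost everywhere along $u$, the integrand has a codifferential obeying two explicit integral bounds. This condition is sufficient for every $m$. It is not necessary for any $m\ge2$: we construct a Lipschitz integrand that is almost nowhere codifferentiable along $u=0$, although its functional is a difference of continuous sublinear functionals. Necessary optimality conditions and examples are given.

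**Mathematics Subject Classification.** 49J52, 49K10, 26B25.

**Keywords and phrases.** Nonsmooth analysis, calculus of variations, codifferentiable function, difference of convex functions.

## 1. Introduction

This paper is concerned with the codifferentiability of the functional
$$\mathcal I(u)=\int_\Omega f(x,u(x),\nabla u(x))\,dx,\qquad u\in W^{1,p}(\Omega,\mathbb R^m).$$
Codifferentials, introduced by Demyanov (see [4]), approximate the increment of a function by a difference of convex functions. They were applied to $\mathcal I$ by Dolgopolik. In [5, Thm. 5.1] he computed a codifferential of $\mathcal I$ for bounded domains with the segment property. The integrand had to be codifferentiable everywhere, uniformly with respect to the Sobolev space, with a Carathéodory codifferential of prescribed growth. In [6, Thm. 2.3] he removed the uniformity assumption and, for $p>1$, the assumptions on the domain. He also proved the continuity of the codifferential, with an extra hypothesis when $p=1$. An analogue for expectations is given in [7].

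These theorems give sufficient conditions only. A converse is delicate for two reasons. Integration may cancel the nonsmoothness located at different points $x$. Moreover, a variation of $u$ cannot be confined to a small set without acquiring a large gradient, so the dependence of $f$ on $u$ cannot be tested point by point.

Our goal is to determine when the converse holds. We work under the basic conditions of Definition 3.2, which are implied by the hypotheses of the theorems in [5, 6].

- For every $m$, $p$ and $\Omega$, it suffices that the integrand be codifferentiable at the single point $(u(x),\nabla u(x))$ for a.e. $x$, with admissible bounds (Theorem 4.1). No continuity or measurability of its codifferential is required, and the bound in the variable $u$ is weaker than in [5, 6].
- For $m=1$ this condition is also necessary (Theorem 4.1). The integrand may depend on all of $x$, $u$ and $\nabla u$.
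- For every $m\ge2$ necessity fails, even if the bounds are dropped (Theorem 5.1). It persists for integrands that are additively separable in the components of $u$.

We do not give a criterion for general vector integrands, and we do not study the continuity of the codifferential.

Several tools are borrowed. Control functions are taken from Veselý and Zajíček [12], and gluing local decompositions goes back to Hartman [9]. Lemma 4.4 uses standard oscillating variations and an elementary form of Alberti's Lusin theorem for gradients [1]. Lemma 4.6 ends with a separation argument of Maurey–Nikishin type. The counterexample relies on Alexandrov's partition theorem [3, 8]. For other constructions of functions that are not differences of convex functions, see [13].

## 2. Codifferentiable functions and control functions

Let $E$ be a real Banach space. We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for a closed ball. The area of a convex body $K\subset\mathbb R^2$ is denoted by $|K|$, and its support function by $s_K$.

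**Definition 2.1.** A function $F\colon E\to\mathbb R$ is *codifferentiable* at $z$ if there are nonempty convex weak\* compact sets $\underline dF(z),\overline dF(z)\subset\mathbb R\times E^*$ such that for every $h\in E$
$$F(z+\alpha h)-F(z)=\max_{[a,\varphi]\in\underline dF(z)}(a+\alpha\varphi(h))+\min_{[b,\psi]\in\overline dF(z)}(b+\alpha\psi(h))+o(\alpha)\quad\text{as }\alpha\downarrow0,$$
and $\max a=\min b=0$ over these sets. The pair of sets is called a *codifferential*.

Codifferentiability at $z$ holds if and only if the directional derivative $F'(z;\cdot)$ exists and is a difference of continuous sublinear functions. In this case (see [6, Lem. 1.6, Rem. 1.7] and [7, Sect. 2])
$$F'(z;h)=\max_{[0,\varphi]\in\underline dF(z)}\varphi(h)+\min_{[0,\psi]\in\overline dF(z)}\psi(h).\tag{2.1}$$

**Definition 2.2.** A convex function $P$ *controls* $F$ if $P+F$ and $P-F$ are convex. We denote by $\kappa(F)\in[0,\infty]$ the infimum of the Lipschitz constants of the controls of $F$.

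If $F=P_1-P_2$ with $P_1,P_2$ convex, then $P_1+P_2$ controls $F$. The number $\kappa(F)$ is unchanged by translations and by adding affine functions, and $\kappa(\lambda F)=\lambda\kappa(F)$ for $\lambda>0$.

**Lemma 2.3.** *Let $E$ be finite-dimensional.*

1. *If $F_k\to F$ pointwise, then $\kappa(F)\le\liminf\kappa(F_k)$. A finite infimum $\kappa(F)$ is attained.*
2. *If $P$ controls $F$, then $P'(z;\cdot)$ is a sublinear control of $F'(z;\cdot)$. In particular, a positively homogeneous $F$ with $\kappa(F)<\infty$ has a sublinear control bounded by $\kappa(F)\|\cdot\|$.*

*Proof.* For the first assertion, normalize the controls to vanish at the origin and apply the Arzelà–Ascoli theorem. The second follows because directional derivatives of finite convex functions are sublinear. □

We use three classical theorems.

- **Komlós [11].** A bounded sequence in $L_1(\Omega,\mathbb R^2)$ has a subsequence whose arithmetic means converge a.e. to an integrable function.
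- **John [10].** A planar convex body $K$ contains an ellipse whose dilation by the factor 2 about its centre contains $K$.
- **Alexandrov** (see [3] and [8, Thm. 1.2]). Let $K\subset\mathbb R^2$ be a convex body, let $x_1,\dots,x_k$ be distinct points, and let $a_i>0$ satisfy $\sum a_i=|K|$. Then there are numbers $b_i$ such that each set $\{\zeta\in K\mid\langle\zeta,x_i\rangle-b_i\ge\langle\zeta,x_j\rangle-b_j\ \forall j\}$ has area $a_i$.

## 3. The main functional

Let $\Omega\subset\mathbb R^d$ be a nonempty open set, $1\le p\le\infty$ and $1/p+1/q=1$. The space $X=W^{1,p}(\Omega,\mathbb R^m)$ carries the norm $\|h\|_{1,p}=\|h\|_p+\|\nabla h\|_p$.

**Definition 3.1.** A pair $(\rho,\sigma)$ of nonnegative measurable functions is *admissible* if $\sigma\in L_q(\Omega)$ and, for some $C$,
$$\int_\Omega\rho|\varphi|\,dx\le C\|\varphi\|_{1,p}\qquad\forall\varphi\in W^{1,p}(\Omega).$$

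Every $\rho\in L_q(\Omega)$ satisfies this inequality. If $\Omega$ is a bounded Lipschitz domain and $p>d$, or if $\Omega$ is a bounded interval, the inequality just means that $\rho\in L_1(\Omega)$.

**Definition 3.2.** A Carathéodory function $f=f(x,u,\xi)$ satisfies the *basic conditions* at $u\in X$ if $\mathcal I$ is well defined and finite on $X$ and the following hold.

1. For a.e. $x$ the function $f(x,\cdot,\cdot)$ has a directional derivative $g(x,\cdot,\cdot)$ at $(u(x),\nabla u(x))$, and for some admissible pair $(\rho_0,\sigma_0)$
$$|g(x,v,\eta)-g(x,v',\eta')|\le\rho_0(x)|v-v'|+\sigma_0(x)|\eta-\eta'|.$$
2. For each $h\in X$ the quotients $\alpha^{-1}\big(f(x,u+\alpha h,\nabla u+\alpha\nabla h)-f(x,u,\nabla u)\big)$ have an integrable majorant for small $\alpha>0$.

Then $g$ is a Carathéodory function, it is positively homogeneous in $(v,\eta)$, and
$$\mathcal I'(u;h)=G(h):=\int_\Omega g(x,h,\nabla h)\,dx.\tag{3.1}$$
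The condition to be studied is the following.

**(C)** *There is an admissible pair $(\rho,\sigma)$ such that, for a.e. $x$, the function $f(x,\cdot,\cdot)$ has a codifferential $[\underline d(x),\overline d(x)]$ at $(u(x),\nabla u(x))$ with*
$$|v_1|\le\rho(x),\quad|v_2|\le\sigma(x)\qquad\forall[a,v_1,v_2]\in\underline d(x)\cup\overline d(x).$$

We call such a family of codifferentials *integrable* if, in addition, the maps $\underline d,\overline d$ are measurable and $|a|\le\beta(x)$ on both sets for some $\beta\in L_1(\Omega)$.

Under the basic conditions, (C) is equivalent to

**(C′)** *There is an admissible pair $(\rho,\sigma)$ such that, for a.e. $x$, the function $g(x,\cdot,\cdot)$ has a sublinear control bounded above by $\rho(x)|v|+\sigma(x)|\eta|$.*

Indeed, (C) implies (C′) by (2.1). Conversely, if $\omega$ is such a control, then
$$\big[\{0\}\times\partial(\omega+g)(0),\ \{0\}\times(-\partial\omega(0))\big]\tag{3.2}$$
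is a codifferential with the bounds $\rho+\rho_0$ and $\sigma+\sigma_0$.

**Remark 3.3.** The growth conditions of [5, Thm. 5.1] and [6, Thm. 2.3] give an integrable family with $\rho,\sigma\in L_q$ at every $u$. By (2.1) they also bound all directional derivatives of $f(x,\cdot,\cdot)$. The mean value inequality then yields the basic conditions. Hence the codifferentiability assertions of both theorems are contained in Theorem 4.1.

## 4. Codifferentiability of the main functional

**Theorem 4.1.** *Let $\Omega$ be open, $1\le p\le\infty$, and let $f$ satisfy the basic conditions at $u\in X$.*

1. *If (C) holds, then an integrable family of codifferentials exists and $\mathcal I$ is codifferentiable at $u$. For any integrable family, a codifferential of $\mathcal I$ at $u$ is given by*
$$\underline d\mathcal I(u)=\Big\{\Big[\int_\Omega a\,dx,\ h\mapsto\int_\Omega\big(\langle v_1,h\rangle+\langle v_2,\nabla h\rangle\big)dx\Big]\ \Big|\ [a,v_1,v_2]\text{ is a measurable selection of }\underline d(\cdot)\Big\}$$
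*and by the set $\overline d\mathcal I(u)$ defined in the same way from $\overline d(\cdot)$.*
2. *Let $m=1$ or, more generally, $f(x,u,\xi)=\sum_{i=1}^mf_i(x,u_i,\xi)$. Then $\mathcal I$ is codifferentiable at $u$ if and only if (C) holds.*

The proof consists of five lemmas, in which the basic conditions are assumed. The first two establish assertion 1.

**Lemma 4.2.** *If (C) holds, then an integrable family exists.*

*Proof.* Take $(\rho,\sigma)$ from (C′). Consider all sublinear functions $\omega\le\rho(x)|v|+\sigma(x)|\eta|$ for which $\omega+g(x,\cdot)$ is convex. Their supremum $\omega(x,\cdot)$ has the same properties.

Fix $z$ and $c$. Consider the triples $(\gamma,r,s)$, with $\gamma$ continuous, for which some sublinear $\omega\le r|v|+s|\eta|$ has $\omega+\gamma$ convex and $\omega(z)\ge c$. By the Arzelà–Ascoli theorem, these triples form a closed set for locally uniform convergence. Its preimage under the measurable map $x\mapsto(g(x,\cdot),\rho(x),\sigma(x))$ is $\{x\mid\omega(x,z)\ge c\}$.

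Thus $\omega(\cdot,z)$ is measurable. The sets (3.2) therefore have measurable support functions, and they form an integrable family. □

**Lemma 4.3.** *For an integrable family, the sets $\underline d\mathcal I(u)$ and $\overline d\mathcal I(u)$ form a codifferential of $\mathcal I$ at $u$.*

*Proof.* Adding $e^{-|x|^2}$, we may assume that $\beta,\rho,\sigma>0$. The functions $(a/\beta,v_1/\rho,v_2/\sigma)$, taken over all measurable selections of $\underline d$, form a nonempty convex bounded subset of $L_\infty$. This subset is closed in $L_2(e^{-|x|^2}dx)$, hence weakly compact there. Being uniformly bounded, it is also compact in $\sigma(L_\infty,L_1)$.

Since $\beta$, $\rho|h|$ and $\sigma|\nabla h|$ are integrable for $h\in X$, the set $\underline d\mathcal I(u)$ is its image under a weak\* continuous linear map. So $\underline d\mathcal I(u)$ is convex and weak\* compact. The same holds for $\overline d\mathcal I(u)$.

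Let $\Phi(x,v,\eta)$ be the maximum of $a+\langle v_1,v\rangle+\langle v_2,\eta\rangle$ over $\underline d(x)$, and let $\Psi$ be the corresponding minimum over $\overline d(x)$. Maximizers can be selected measurably [2, Thm. 8.2.11]. Hence
$$\max_{[A,\varphi]\in\underline d\mathcal I(u)}(A+\varphi(h))=\int_\Omega\Phi(x,h,\nabla h)\,dx,$$
and similarly for $\Psi$. Taking $h=0$ gives the normalization in Definition 2.1.

Both $|\Phi|$ and $|\Psi|$ are bounded by $\rho|v|+\sigma|\eta|$, and $\alpha^{-1}(\Phi+\Psi)(x,\alpha v,\alpha\eta)\to g(x,v,\eta)$ as $\alpha\downarrow0$. Dominated convergence and (3.1) give the required expansion. □

We turn to necessity. The next lemma allows a function and its gradient to be varied independently.

**Lemma 4.4.** *Suppose that $G$ has an $L$-Lipschitz control on $X$. Let $V$ be a finite-dimensional normed space. Let $H\colon V\to X$ and $\Xi\colon V\to L_p(\Omega,\mathbb R^{m\times d})$ be linear, with $\|Hy\|_{1,p}+\|\Xi y\|_p\le\|y\|$. Then for every measurable set $D\subset\Omega$ and every measurable map $Z\colon\Omega\to\mathbb R^m\times\mathbb R^{m\times d}$, the function*
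$$F(y)=\int_D\big[g(x,Z+(Hy,\Xi y))-g(x,Z)\big]\,dx$$
*satisfies $\kappa(F)\le2^{d+1}L$.*

*Proof.* The integrand is bounded by $\rho_0|Hy|+\sigma_0|\Xi y|$, whatever $Z$ is. In Steps 1 and 2 we take $\Xi=\nabla H$, with $H$ of arbitrary norm, and prove that $\kappa(F)\le L\|H\|$.

*Step 1: $D=\Omega$.* There are $h_k\in C_0^\infty(\Omega,\mathbb R^m)$ with $(h_k,\nabla h_k)\to Z$ a.e. To construct them, approximate $Z$ locally in measure by step functions supported on finitely many small disjoint cubes. On a cube with centre $x_0$ and value $(v,\eta)$, multiply $v+\eta(x-x_0)$ by a cut-off equal to one on most of the cube. Then pass to a subsequence.

The functions $F_k(y)=G(h_k+Hy)-G(h_k)$ satisfy $\kappa(F_k)\le L\|H\|$. They converge to $F$ by dominated convergence, so Lemma 2.3 applies.

*Step 2: arbitrary $D$.* By the theorems of Rademacher and Fubini, there is a point $z_0$ at which $g(x,\cdot)$ is differentiable for a.e. $x$. Apply Step 1 to the map equal to $Z$ on $D$ and to $kz_0$ outside $D$. By homogeneity,
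$$g(x,kz_0+z)-g(x,kz_0)\to\langle\nabla_zg(x,z_0),z\rangle\qquad(k\to\infty).$$
The resulting functions thus converge to $F$ plus a linear function. Hence $\kappa(F)\le L\|H\|$.

*Step 3: general $\Xi$.* Put $T=\Xi-\nabla H$, so that $\|T\|_{V\to L_p}\le1$. Suppose first that $T$ takes values in $C_0^\infty$. Define
$$\chi(x)=(\operatorname{dist}(x_i,\mathbb Z))_{i=1}^d,\qquad H_ky=Hy+k^{-1}(Ty)\chi(kx),\qquad D_k=D\cap k^{-1}\big(\mathbb Z^d+(0,\tfrac12)^d\big).$$
The matrix $\nabla\chi$ is diagonal with entries $\pm1$, so $\limsup\|H_k\|\le2$. On $D_k$ we have $(H_ky,\nabla H_ky)=(Hy,\Xi y)+O(1/k)$, where the error is supported in a fixed compact subset of $\Omega$. Also $1_{D_k}\to2^{-d}1_D$ weakly\* in $L_\infty$.

The functions of Step 2 built from $H_k$ and $D_k$ therefore converge to $2^{-d}F$. This gives $\kappa(F)\le2^{d+1}L$. Only the bounds $\|H\|\le1$ and $\|T\|\le1$ were used.

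For general $T$, restrict $Ty$ to compact sets exhausting $\Omega$ and mollify. This gives linear maps $T_k$ into $C_0^\infty$ with $\|T_k\|\le1$. Moreover $\int\sigma_0|T_ky-Ty|\,dx\to0$, by norm convergence if $p<\infty$ and by bounded a.e. convergence if $p=\infty$. Apply Lemma 2.3 once more. □

The following lemma rules out cancellation between different points $x$. It depends on the shared variable $t$ being one-dimensional.

**Lemma 4.5.** *Let $\gamma_1,\dots,\gamma_J$ be positively homogeneous Lipschitz functions on $\mathbb R\times\mathbb R^N$, normed by $|s|+|\eta|$. Equip $\mathbb R\times(\mathbb R^N)^J$ with the norm $|t|+\max_j|\eta_j|$. Suppose that for all real $t_1,\dots,t_J$ the function*
$$\Gamma(t,\eta_1,\dots,\eta_J)=\sum_{j=1}^J\gamma_j(t-t_j,\eta_j)$$
*satisfies $\kappa(\Gamma)\le M$. Then $\sum_j\kappa(\gamma_j)\le8\sqrt N\,M$.*

*Proof.* Put $S=\{0,\pm e_1,\dots,\pm e_N\}$. Choose distinct $t_j\in(-1,1)$ such that $\gamma_i(\cdot,\eta)$ is differentiable at $t_j-t_i$ for all $i\ne j$ and $\eta\in S$. Almost every choice has this property. Let $P$ be an $M$-Lipschitz control of $\Gamma$.

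Take numbers $c_j\ge0$ such that, for each $j$, either $c_j=0$ or $2\sqrt Nc_j<\kappa(\gamma_j)$. On $[-3,3]\times S^J$ define
$$W(t,\eta)=\sum_{j:\ \eta_j=0}c_j|t-t_j|+\sum_{j:\ \eta_j\ne0}2c_j.$$
For fixed $\eta$, the function $P-W$ is convex in $t$ between consecutive break points of $W$. Hence $P-W$ has a maximizer $(t^*,\eta^*)$ of one of two kinds: either $t^*=\pm3$, or $t^*=t_j$ for some $j$ with $\eta_j^*=0$ and $c_j>0$.

Suppose that the second case occurs. Let $\omega(s,\eta)$ be the directional derivative of $P$ at $(t^*,\eta^*)$ when $t$ moves in the direction $s$ and $\eta_j$ in the direction $\eta$. By the choice of the $t_i$, the corresponding derivative of $\Gamma$ equals $\gamma_j(s,\eta)$ plus a linear function of $s$. So $\omega$ controls $\gamma_j$.

For small $s$ we have $W(t_j+s,\eta^*)-W(t_j,\eta^*)=c_j|s|+\lambda s$ with some constant $\lambda$. Replacing $\eta_j^*=0$ by $\pm e_l$ increases $W$ by $2c_j$. Maximality and the convexity of $P$ give
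$$\omega(s,0)\le c_j|s|+\lambda s,\qquad\omega(0,\pm e_l)\le2c_j.$$
Thus $\omega-\lambda s$ is a sublinear control of $\gamma_j$ bounded by $2\sqrt Nc_j(|s|+|\eta|)$. This contradicts the choice of $c_j$.

Therefore $t^*=\pm3$, and $W(t^*,\eta^*)\ge2\sum c_j$. Since $W(0,0)\le\sum c_j$, maximality yields
$$\sum_jc_j\le P(t^*,\eta^*)-P(0,0)\le4M.$$
Taking the supremum over the allowed $c_j$ completes the proof. □

**Lemma 4.6.** *Suppose that $G$ has a Lipschitz control, and let $e\in\mathbb R^m$ be a unit vector. Then there is an admissible pair $(\rho,\sigma)$ such that, for a.e. $x$, the function $(s,\eta)\mapsto g(x,se,\eta)$ has a sublinear control bounded by $\rho(x)|s|+\sigma(x)|\eta|$.*

*Proof.* Call a pair of finite nonnegative measurable functions *feasible* if it has the last property. Feasibility is preserved by convex combinations and, by the Arzelà–Ascoli theorem, by finite a.e. limits.

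Let $L>0$ be a Lipschitz constant of the control of $G$, and put $C_0=2^{d+4}\sqrt{md}\,L$. Let $\mathcal B$ be the convex set of pairs $(\varphi,\psi)$ of a.e. positive functions with $\|\varphi\|_{1,p}\le1$ and $\|\psi\|_p\le1$.

*Step 1. For each $(\varphi,\psi)\in\mathcal B$ there is a feasible pair with $\int(\rho\varphi+\sigma\psi)\,dx\le2C_0$.*

Put $\gamma(x;s,\eta)=g(x,s\varphi(x)e,\psi(x)\eta)$ on $\Omega$, and $\gamma=0$ elsewhere. Its Lipschitz constant is bounded by the integrable function $\rho_0\varphi+\sigma_0\psi$.

Let $Q_1,\dots,Q_J$ be disjoint cubes, and put $\gamma_j=\int_{Q_j}\gamma(x;\cdot)\,dx$. Apply Lemma 4.4 with
$$H(t,\eta)=t\varphi e,\qquad\Xi(t,\eta)=\psi\sum_j1_{Q_j}\eta_j,\qquad D=\Omega\cap\bigcup_jQ_j,$$
and with $Z=(-t_j\varphi e,0)$ on $Q_j\cap\Omega$. It verifies the hypothesis of Lemma 4.5 with $M=2^{d+1}L$. Hence $\sum_j\kappa(\gamma_j)\le C_0$.

Let $\bar\gamma_k(x;\cdot)$ be the mean of $\gamma$ over the dyadic cube of generation $k$ containing $x$. We have shown that $\int\kappa(\bar\gamma_k(x;\cdot))\,dx\le C_0$. Apply Lebesgue's differentiation theorem to the rational points $(s,\eta)$ and to the Lipschitz constant. It gives $\bar\gamma_k(x;\cdot)\to\gamma(x;\cdot)$ pointwise for a.e. $x$.

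Put $\nu(x)=\liminf_k\kappa(\bar\gamma_k(x;\cdot))$. By Fatou's lemma $\int\nu\,dx\le C_0$. By Lemma 2.3 the pair $(\nu/\varphi,\nu/\psi)$ is feasible.

*Step 2. One feasible pair serves all of $\mathcal B$.*

Local convergence in measure is given by a separable metric. So we can choose $(\varphi_i,\psi_i)\in\mathcal B$ such that every element of $\mathcal B$ is an a.e. limit of such pairs.

Fix $k$. Let $Y\subset\mathbb R_+^k$ consist of the finite vectors $y_i=\int(\rho\varphi_i+\sigma\psi_i)\,dx$, $i\le k$, produced by feasible pairs. This set is convex, and it is nonempty by Step 1 applied to the mean of the first $k$ pairs.

Suppose that $Y$ does not meet $\{y\mid y_i<5C_0\ \forall i\}$. By separation there are $\lambda_i\ge0$ with $\sum\lambda_i=1$ and $\langle\lambda,y\rangle\ge5C_0$ on $Y$. Apply Step 1 to the convex combination of the $(\varphi_i,\psi_i)$ with weights $(\lambda_i+1/k)/2$. It produces $y\in Y$ with $\langle\lambda,y\rangle\le4C_0$, a contradiction.

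Thus there are feasible pairs $(\rho^k,\sigma^k)$ with $\int(\rho^k\varphi_i+\sigma^k\psi_i)\,dx\le5C_0$ for $i\le k$. Apply Komlós' theorem to $(\rho^k\varphi_1,\sigma^k\psi_1)$. The means of a subsequence of $(\rho^k,\sigma^k)$ converge a.e. to a feasible pair $(\rho,\sigma)$, and omitting finitely many terms does not change this limit.

Fatou's lemma gives $\int(\rho\varphi+\sigma\psi)\,dx\le5C_0$, first for every $(\varphi_i,\psi_i)$ and then on all of $\mathcal B$. Finally, let $\|\varphi\|_{1,p}\le1/2$ and $\|\psi\|_p\le1/2$. Adding a small multiple of $e^{-|x|^2}$ to $|\varphi|$ and $|\psi|$ gives an element of $\mathcal B$. Hence $(\rho,\sigma)$ is admissible. □

*Proof of Theorem 4.1.* Assertion 1 follows from Lemmas 4.2 and 4.3.

For assertion 2, let $\mathcal I$ be codifferentiable at $u$. By (2.1) and (3.1), $G$ has a Lipschitz control. Let $\omega_i$ be the controls given by Lemma 4.6 for $e=e_i$. The form of $f$ implies that
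$$g(x,v,\eta)=\sum_{i=1}^mg(x,v_ie_i,\eta)-(m-1)g(x,0,\eta).$$
This function is controlled by $\sum_i\omega_i(x,v_i,\eta)+(m-1)\omega_1(x,0,\eta)$. So (C′) holds, and hence (C). □

## 5. The vector case

**Theorem 5.1.** *Let $m\ge2$, and let $\Omega\subset\mathbb R^d$ be any nonempty open set. There is a Carathéodory function $f$ with the following properties.*

1. *The function $f(x,\cdot,\cdot)$ is positively homogeneous and Lipschitz with a constant $\lambda(x)$, where $\lambda\in L_1(\Omega)\cap L_\infty(\Omega)$.*
2. *For every $p\in[1,\infty]$, $\mathcal I$ is a difference of two continuous sublinear functionals on $W^{1,p}(\Omega,\mathbb R^m)$.*
3. *For a.e. $x$, the function $f(x,\cdot,\cdot)$ is not codifferentiable at $(0,0)$.*

*Thus $f$ satisfies the basic conditions at $u=0$ and $\mathcal I$ is codifferentiable everywhere, but (C) fails at $u=0$.*

We shall build $J$ functions, each of which requires a control with Lipschitz constant of order one. Each of them also has a convex decomposition with gradients in a prescribed convex set of sufficient area, even a very thin one. Their sum then needs only a disc of radius of order $\sqrt J$.

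Put $A=3200\pi$ and $\Delta_eP(z)=P(z+e)+P(z-e)-2P(z)$.

**Lemma 5.2.** *There is an absolute constant $c>0$ with the following property. For every $R_0\ge1$ there is a smooth function $F$ on $\mathbb R^2$, supported in $\{1/2\le|z|\le3/2\}$ and with $|\nabla F|\le1/R_0$, such that:*

1. *If a convex function $P$ controls $F$ on $B(0,3)$, then $\Delta_{3e_1}P(0)+\Delta_{3e_2}P(0)\ge c$ for every orthonormal basis $e_1,e_2$.*
2. *For every convex body $K\subset B(0,R_0)$ with $|K|\ge A$ there are finite sublinear functions $T^\pm$ on $\mathbb R^2\times\mathbb R$ such that $T^\pm(v,0)\le s_K(v)$ and, for $\tau>0$,*
$$T^+(v,\tau)-T^-(v,\tau)=\tau F(v/\tau),\qquad T^\pm(0,\tau)=0.$$

*Proof.* Fix $\chi\in C_0^\infty(-1,1)$ with $\chi(0)=1$, and take an integer $M\ge\max\{2,R_0^3\}$. With $\theta$ the polar angle, put
$$F(z)=c_0M^{-2}\cos(M\theta)\,\chi(M(|z|-1)).$$
The absolute constant $c_0>0$ is chosen so that $|\nabla F|\le1/M$ and $\|D^2F\|\le1$.

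*Assertion 1.* Subtracting an affine function, assume that $P\ge P(0)=0$. Let $z_k$, $k\in\mathbb Z/2M\mathbb Z$, be the unit vectors with angles $\pi k/M$. Then
$$z_k=\frac{1-\lambda}2(z_{k-1}+z_{k+1})+\lambda\cdot2z_k,\qquad\lambda=\frac{1-\cos(\pi/M)}{2-\cos(\pi/M)}\le\frac{\pi^2}{2M^2}.$$
We have $F(z_k)=(-1)^kc_0M^{-2}$ and $F(2z_k)=0$. Convexity of $P\pm F$ gives
$$\frac{1-\lambda}2\big(P(z_{k-1})+P(z_{k+1})\big)+\lambda P(2z_k)-P(z_k)\ge c_0M^{-2}.$$
Summing over $k$, we find that $P(2z_k)\ge2c_0/\pi^2$ for some $k$. Since $B(0,2)\subset\operatorname{co}\{\pm3e_1,\pm3e_2\}$, the assertion holds with $c=2c_0/\pi^2$.

*Assertion 2.* By John's theorem, $K$ contains a rectangle whose half-sides have product at least $|K|/(8\pi)\ge400$. Both half-sides are at most $R_0$. In suitably rotated coordinates we therefore have
$$K\supset\zeta_0+[-20\delta,20\delta]\times[-20/\delta,20/\delta],\qquad1/R_0\le\delta\le1.$$
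In particular $1/M\le\delta^3$. Define convex functions $\phi_i$ on $\mathbb R$ by $\phi_i(0)=\phi_i'(0)=0$ and
$$\phi_0''=2\delta^{-2}1_{[1-1/M,\,1+1/M]},\qquad\phi_1''=1_{[-2\delta,2\delta]},\qquad\phi_2''(t)=\frac{10\cdot1_{[-2,2]}(t)}{\delta^2+|1-t^2|}.$$
Put $U(z)=\langle\zeta_0,z\rangle+\phi_0(|z|)+\phi_1(z_1)+\phi_2(z_2)$. This is a convex $C^{1,1}$ function.

We claim that $D^2U\ge I$ a.e. on the annulus $||z|-1|\le1/M$. With $\nu=z/|z|$ we have there
$$\langle D^2U\,y,y\rangle\ge2\delta^{-2}\langle\nu,y\rangle^2+\phi_1''(z_1)y_1^2+\phi_2''(z_2)y_2^2.$$
If $|\nu_1|\le\delta$, then $\phi_1''(z_1)=1$ and $\phi_2''(z_2)\ge1$. If $|\nu_1|>\delta$, then $|1-z_2^2|\le\nu_1^2+3/M\le4\nu_1^2$, so $\phi_2''(z_2)\ge2\nu_1^{-2}$. In this case the claim follows from $|y|^2\le2\nu_1^{-2}(\langle\nu,y\rangle^2+y_2^2)$.

Hence $U^+=U+F$ and $U^-=U$ are convex. Furthermore, $|\nabla F|\le\delta$, $|\phi_0'|\le4\delta$, $|\phi_1'|\le2\delta$, and
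$$|\phi_2'|\le\frac5\delta\int_0^2\frac{dt}{\sqrt{|1-t^2|}}\le\frac{15}\delta.$$
So $\nabla U^\pm$ takes values in $K$. The functions $U^\pm(z)-\langle\nabla U^\pm(z),z\rangle$ are bounded, because $F$ and the $\phi_i''$ have compact support. Therefore
$$T^\pm(v,\tau)=\sup_z\big\{\langle\nabla U^\pm(z),v\rangle+\tau\big(U^\pm(z)-\langle\nabla U^\pm(z),z\rangle\big)\big\}$$
is finite and sublinear. It equals $\tau U^\pm(v/\tau)$ for $\tau>0$ and has the required properties. □

Fix an integer $J\ge1$ and put $R=2\sqrt{AJ}$. Choose an integer $n\ge J$ so large that $t:=J^2\sqrt A/n\le A/(4\pi R)$. Set
$$\varepsilon=\frac A{4\pi RJn^2},\qquad N=\frac{4R}\varepsilon.$$
Let $Z_1,\dots,Z_J$ be images of the grid $\{1,\dots,n\}^2$ under rotations about the origin. Choose the rotations so that nonzero differences of points from different grids are never parallel. Then choose $r\in(0,1/6)$ so small that $Nr<1$ and
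$$|z-z'-\lambda(\zeta-\zeta')|>2Nr\tag{5.1}$$
for all $\lambda\in\mathbb R$, $i\ne j$, distinct $z,z'\in Z_j$, and $\zeta,\zeta'\in Z_i$.

Take $F$ from Lemma 5.2 with $R_0=nR$. Put $\gamma(v,\tau)=\tau F(v/\tau)$ for $\tau>0$ and $\gamma(v,\tau)=0$ for $\tau\le0$. Define
$$\gamma_j(v,\tau)=\frac1n\sum_{z\in Z_j}\gamma(v-\tau z,r\tau).$$
These functions are positively homogeneous and Lipschitz. The summands have disjoint supports for $\tau>0$, so $\gamma_j$ is $1/J$-Lipschitz in $v$. The function $\gamma_j(\cdot,1)$ vanishes outside the annulus $S=\{1/2\le|v|\le2n+1\}$.

**Lemma 5.3.** *If a convex $L$-Lipschitz function $P$ on $\mathbb R^2$ controls $\gamma_j(\cdot,1)$ on every disc contained in $S$, then $L\ge c/12$.*

*Proof.* Let $e_1,e_2$ be the axes of $Z_j$, and let $z\in Z_j$. The function $y\mapsto(n/r)P(z+ry)$ controls $F$ on $B(0,3)$. By convexity and Lemma 5.2,
$$\sum_{l=1}^2\Delta_{e_l}P(z)\ge\frac1{3r}\sum_{l=1}^2\Delta_{3re_l}P(z)\ge\frac c{3n}.$$
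Along each of the $2n$ rows and columns, the second differences telescope to at most $2L$. Summing over $Z_j$ gives $nc/3\le4nL$. □

**Lemma 5.4.** *Let $I\subset\{1,\dots,J\}$ have $k\ge1$ elements, and let $K\subset B(0,R)$ be a convex body with $|K|\ge(4k-2)A$. Then*
$$\Gamma_I:=\sum_{j\in I}\gamma_j(v_j,\tau_j)=P^+-P^-,$$
*where $P^\pm$ are finite sublinear functions of $(v_j,\tau_j)_{j\in I}$ that equal $s_K(v)$ when all $v_j=v$ and all $\tau_j=0$.*

*Proof.* We use induction on $k$; the argument for $k=1$ will not need the induction hypothesis. Write $v_j=v-w_j$ with $\sum_{j\in I}w_j=0$, and put $y=(w,\tau)$. In Steps 1–3 we fix a unit vector $y^0=(w^0,\tau^0)$ and construct a decomposition valid for all $v$ and for $y$ near $y^0$.

*Step 1: splitting into blocks.* We use blocks $i$ of two kinds. Each has a centre $x_i$, a radius $\varrho_i$ and a function $\Gamma^i$.

- A *cluster* is a maximal nonempty set $I'$ of indices with $\tau_j^0=0$ and a common value of $w_j^0$. Its centre is this value, its radius is $0$, and its function is $\Gamma_{I'}$.
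- A *copy* is a pair $(j,z)$ with $\tau_j^0>0$ and $z\in Z_j$. Its centre is $w_j^0+\tau_j^0z$, its radius is $2r\tau_j^0$, and its function is $n^{-1}\gamma(v_j-\tau_jz,r\tau_j)$.

Since $y^0\ne0$, every cluster is a proper subset of $I$. For $y$ near $y^0$ we have $\Gamma_I=\sum_i\Gamma^i$. Given any $\delta>0$, each $\Gamma^i(\cdot,y)$ vanishes outside $B(x_i,\varrho_i+\delta)$ once $y$ is close enough to $y^0$.

Call a copy $(j,z)$ *bad* if its centre lies within distance $Nr\tau_j^0$ of $w_l^0+\tau_l^0Z_l$ for some $l\in I\setminus\{j\}$. By (5.1), each pair $(j,l)$ accounts for at most one bad copy. So there are at most $J^2$ bad copies. All other blocks are called *good*. This definition and the inequality $Nr<1$ imply
$$\varepsilon|x_i-x_{i'}|>2R\varrho_i\qquad\text{for distinct good blocks }i,i'.\tag{5.2}$$

*Step 2: dividing $K$.* For a convex body $C\subset B(0,R)$, put $C^{-s}=\{\zeta\mid B(\zeta,s)\subset C\}$. The perimeter of $C$ is at most $2\pi R$, so $|C^{-s}|\ge|C|-2\pi Rs$.

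Assign the number $a_i=(4|I'|-2)A$ to a cluster $I'$, and $a_i=A/n^2$ to a good copy. Suppose that there are $k''$ clusters and $k'$ indices with $\tau_j^0\ne0$. Then $k'\ge1$ or $k''\ge2$, and so
$$\sum_ia_i\le(4k-3k'-2k'')A\le(4k-3)A.$$
There are at most $Jn^2$ good blocks. Hence
$$\sum_i(a_i+2\pi R\varepsilon)\le(4k-3)A+A/2\le|K^{-t}|.$$
Alexandrov's theorem, applied to $K^{-t}$ and the good centres, gives numbers $b_i$ and cells of area at least $a_i+2\pi R\varepsilon$. Let $K_i$ be obtained from the $i$th cell $C$ by passing to $C^{-\varepsilon}$. Then $|K_i|\ge a_i$, and the inequalities defining the cells give
$$b_{i'}+s_{K_{i'}}(x_i-x_{i'})\le b_i-\varepsilon|x_i-x_{i'}|.\tag{5.3}$$

*Step 3: a local decomposition.* For a cluster, take $P_i^\pm$ from the induction hypothesis with the body $K_i$. For a good copy $(j,z)$, put $P_i^\pm=n^{-1}T^\pm(v_j-\tau_jz,r\tau_j)$, where $T^\pm$ corresponds to the body $nK_i$ in Lemma 5.2.

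In both cases $P_i^+-P_i^-=\Gamma^i$ for $y$ near $y^0$. Also $P_i^\pm(x_i,y^0)=0$ and $P_i^\pm(v,0)\le s_{K_i}(v)$. By sublinearity,
$$-R|v-x_i|\le P_i^\pm(v,y^0)\le s_{K_i}(v-x_i).$$
Define
$$\widehat P^\pm(v,y)=\max_{i\text{ good}}\big(P_i^\pm(v,y)+b_i\langle y^0,y\rangle\big).$$
If there are no good blocks, put $\widehat P^\pm=s_{K^{-t}}(v)$ instead.

Let $y=y^0$ and $v\in B(x_i,\varrho_i)$. The $i$th term of the maximum is at least $b_i-R\varrho_i$. By (5.3), any other term is at most $b_i-\varepsilon|x_i-x_{i'}|+R\varrho_i$, which is strictly smaller by (5.2).

By continuity, the $i$th term remains strictly largest, for both signs, on a slightly larger disc and for $y$ near $y^0$. These discs are therefore disjoint. Outside them, $P_i^+=P_i^-$ for all good $i$ when $y$ is close enough to $y^0$. Consequently
$$\widehat P^+-\widehat P^-=\sum_{i\text{ good}}\Gamma^i\qquad\text{for all }v\text{ and for }y\text{ near }y^0.$$

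For each bad copy, add to $\widehat P^\pm$ the function $n^{-1}T^\pm(v_j-\tau_jz,r\tau_j)$ associated with the disc $B(0,\sqrt A)$. The resulting functions $\widetilde P^\pm$ have difference $\Gamma_I$ near $y^0$, and
$$\widetilde P^\pm(v,0)\le s_{K^{-t}}(v)+t|v|\le s_K(v).$$

Finally, replace $\widetilde P^\pm$ by $\max\{\widetilde P^\pm,\ s_K(v)-b\langle y^0,y\rangle\}$. For $y$ near $y^0$ the supports of $\Gamma_I(\cdot,y)$ lie in one disc, on which the second term is inactive if $b$ is large. Outside this disc $\widetilde P^+=\widetilde P^-$. So the difference is unchanged near $y^0$, and both functions now equal $s_K(v)$ at $y=0$.

*Step 4: gluing.* By compactness, finitely many of these neighbourhoods cover the unit sphere in the space of $y$. Choose $\delta>0$ such that every ball of radius $\delta$ centred on the sphere lies in one of them. Let $\mathcal E$ be a finite $\delta/2$-net of the sphere. For $e\in\mathcal E$, let $P_e^\pm$ be a decomposition valid on $B(e,\delta)$.

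Finite sublinear functions are Lipschitz, so $|P_e^\pm(v,y)-s_K(v)|\le C|y|$ for some $C$. Choose $\Lambda$ with $3\Lambda\delta^2/8>2C$, and put
$$P^\pm(v,y)=\max_{e\in\mathcal E}\big(P_e^\pm(v,y)+\Lambda\langle e,y\rangle\big).$$
Let $|y|=1$. Some $e\in\mathcal E$ has $\langle e,y\rangle\ge1-\delta^2/8$, whereas $\langle e,y\rangle\le1-\delta^2/2$ if $|e-y|\ge\delta$. Thus both maxima can be restricted to those $e$ with $|e-y|<\delta$. For these $e$ we have $P_e^+-P_e^-=\Gamma_I$, and hence $P^+-P^-=\Gamma_I$.

Homogeneity extends this equality to all $y\ne0$. At $y=0$ we have $P^\pm=s_K(v)$ and $\Gamma_I=0$. □

*Proof of Theorem 5.1.* Apply Lemma 5.4 with $I=\{1,\dots,J\}$ and $K=B(0,R)$. With $\bar v=J^{-1}\sum v_j$, we obtain
$$\sum_{j=1}^J\gamma_j(v_j,\tau_j)=P^+-P^-,\qquad|P^\pm|\le2\sqrt{AJ}\,|\bar v|+\Lambda_J\sum_{j=1}^J\big(|v_j-\bar v|+|\tau_j|\big)\tag{5.4}$$
for some constant $\Lambda_J$.

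Let $Q\subset\Omega$ be an open cube of side at most one, with edges parallel to the axes. For $k\ge1$ take $J=16^k$, and denote the corresponding annulus by $S_k$. Cut $Q$ orthogonally to $e_1$ into $N_kJ$ slabs of equal thickness $\ell$. Label the slabs periodically by $1,\dots,J$, and let $j(x)$ be the label at $x$. For $\epsilon_k>0$ put
$$f_k(x,u,\xi)=\gamma_{j(x)}\big((u_1,u_2),\epsilon_k\xi_{11}\big).$$

Let $D$ be the union of the slabs labelled 1. For $h\in W^{1,1}(Q,\mathbb R^m)$ and $x\in D$, let $v_j(x)$ and $\tau_j(x)$ be the values of $(h_1,h_2)$ and $\epsilon_k\partial_1h_1$ at $x+(j-1)\ell e_1$. Then
$$\int_Qf_k(x,h,\nabla h)\,dx=\int_D\sum_j\gamma_j(v_j,\tau_j)\,dx=\mathcal P_k^+(h)-\mathcal P_k^-(h),$$
where the functionals $\mathcal P_k^\pm(h)=\int_DP^\pm\,dx$ are sublinear.

Directly from the definitions,
$$\int_D|\bar v|\,dx\le\frac1J\int_Q|h|\,dx,\qquad\sum_j\int_D|\tau_j|\,dx\le\epsilon_k\int_Q|\nabla h|\,dx.$$
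On almost every line parallel to $e_1$, the difference $|v_j-\bar v|$ is bounded by the integral of $|\partial_1h|$ over the corresponding period. Hence
$$\sum_j\int_D|v_j-\bar v|\,dx\le J\ell\int_Q|\nabla h|\,dx\le\frac1{N_k}\int_Q|\nabla h|\,dx.$$

By (5.4) we can choose $N_k$ large and $\epsilon_k$ small, successively in $k$, so that:

- $|\mathcal P_k^\pm(h)|\le2\sqrt A\,4^{-k}\|h\|_{W^{1,1}(Q)}$;
- $f_k$ is $16^{-k}$-Lipschitz in each of $u$ and $\xi$;
- the annuli $\epsilon_kS_k$ are pairwise disjoint.

Put $f_Q=\sum_{k\ge1}2^kf_k$. This function is positively homogeneous and 1-Lipschitz in $(u,\xi)$. Its functional is the difference of the sublinear functionals $\sum_k2^k\mathcal P_k^\pm$, which are bounded by $2\sqrt A\|h\|_{W^{1,1}(Q)}$.

Suppose that $f_Q(x,\cdot,\cdot)$ is codifferentiable at the origin. Being positively homogeneous, it then has a Lipschitz control, with constant $L$, say. Fix $\xi$ with $\xi_{11}=1$. For $v\in S_k$ we have
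$$f_Q\big(x,(\epsilon_kv,0,\dots,0),\xi\big)=2^k\epsilon_k\gamma_{j(x)}(v,1).$$
Lemma 5.3 gives $L\ge2^kc/12$ for every $k$, which is impossible.

Up to a null set, $\Omega$ is a disjoint union of such cubes $Q_1,Q_2,\dots$. Put $f=2^{-i}f_{Q_i}$ on $Q_i$, and $f=0$ elsewhere. Since $|Q_i|\le1$, we have $\|h\|_{W^{1,1}(Q_i)}\le\|h\|_{1,p}$ for every $p$. All three assertions follow. □

## 6. Necessary optimality conditions

Theorem 4.1 extends the Euler–Lagrange inclusion of [5, Thm. 6.1] to integrands satisfying (C).

**Theorem 6.1.** *Let $f$ satisfy the basic conditions and (C) at $u$, and fix an integrable family $[\underline d,\overline d]$. Suppose that $u$ is a local minimizer of $\mathcal I$ on $u+W_0^{1,p}(\Omega,\mathbb R^m)$. Then for every measurable selection $[0,w_1,w_2]$ of $\overline d$ there is $\zeta\in L_q(\Omega,\mathbb R^{m\times d})$, with locally integrable distributional divergence, such that*
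$$[0,\operatorname{div}\zeta(x),\zeta(x)]\in\underline d(x)+[0,w_1(x),w_2(x)]\qquad\text{for a.e. }x.$$

*Proof.* We use [5, Thm. 2.8]. It states that at a local minimizer of a codifferentiable function on a closed convex subset of a Banach space, for each $[0,\psi]$ in the second set of a codifferential there is $[0,\varphi]$ in the first set such that $-(\varphi+\psi)$ is normal to the subset.

By Theorem 4.1, there is thus a measurable selection $[a,v_1,v_2]$ of $\underline d$ with $\int a\,dx=0$ and
$$\int_\Omega\big(\langle v_1+w_1,h\rangle+\langle v_2+w_2,\nabla h\rangle\big)dx=0\qquad\forall h\in C_0^\infty(\Omega,\mathbb R^m).$$
Since $a\le0$, we have $a=0$ a.e. Take $\zeta=v_2+w_2$. □

## 7. Examples

In all three examples $d=m=1$ and $\Omega$ is a bounded interval.

**Example 1 (an explicit criterion).** For a positively homogeneous Lipschitz function $\gamma$ on $\mathbb R^2$, put $\tilde\gamma(\theta)=\gamma(\cos\theta,\sin\theta)$. Let $\mu_\gamma=\tilde\gamma''+\tilde\gamma$, as a distribution on the circle. The function $\gamma$ is convex exactly when $\mu_\gamma\ge0$. So a sublinear $\omega$ controls $\gamma$ exactly when $\mu_\gamma$ is a measure and $\mu_\omega\ge|\mu_\gamma|$. Integration by parts gives
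$$\omega(1,0)+\omega(-1,0)=\frac12\int|\sin\theta|\,d\mu_\omega,\qquad\omega(0,1)+\omega(0,-1)=\frac12\int|\cos\theta|\,d\mu_\omega.\tag{7.1}$$
Conversely, if $\mu_\gamma$ is a measure, then $\frac12\int|v\sin\theta-\eta\cos\theta|\,d|\mu_\gamma|$ controls $\gamma$.

Put $\mu_x=\mu_{g(x,\cdot)}$. Under the basic conditions, Theorem 4.1 shows that $\mathcal I$ is codifferentiable at $u$ if and only if $\mu_x$ is a measure for a.e. $x$ and
$$\int|\sin\theta|\,d|\mu_x|\in L_1(\Omega),\qquad\int|\cos\theta|\,d|\mu_x|\in L_q(\Omega).$$

**Example 2 (the exact growth condition).** In polar coordinates let $\gamma_k=k^{-1}r\cos k\theta$. For a measurable integer-valued function $k(x)\ge2$, put
$$f(x,u,\xi)=\gamma_{k(x)}\big(u,\xi/k(x)\big).$$
This integrand is positively homogeneous and 1-Lipschitz, so the basic conditions hold at $u=0$.

We have $|\mu_{\gamma_k}|=(k-1/k)|\cos k\theta|\,d\theta$. Hence $f$ is controlled by $k|(u,\xi/k)|\le k|u|+|\xi|$. On the other hand, apply (7.1) in the variables $(u,\xi/k)$. Every sublinear control then satisfies
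$$\omega(1,0)+\omega(-1,0)\ge\frac{3k}8\int_0^{2\pi}\sin^2\theta\cos^2k\theta\,d\theta\ge\frac k2.$$
Thus, for every $p$, the functional $\mathcal I$ is codifferentiable at zero if and only if $k\in L_1(\Omega)$. The growth conditions of [5, Thm. 5.1] and [6, Thm. 2.3] force $k\in L_q(\Omega)$, which is strictly stronger when $p<\infty$.

**Example 3 (directional differentiability must be assumed).** Let $\Omega=(1,2)$ and $f(x,\xi)=\xi\sin(x\log|\xi|)$, with $f(x,0)=0$. This function is Lipschitz in $\xi$, and for no $x$ is it directionally differentiable at $\xi=0$. Nevertheless, by the Riemann–Lebesgue lemma,
$$\frac{\mathcal I(\alpha h)}\alpha=\int_{\{h'\ne0\}}h'\sin\big(x\log\alpha+x\log|h'|\big)\,dx\to0\qquad(\alpha\downarrow0).$$
So $\mathcal I$ is codifferentiable at zero. The existence of $g$ therefore cannot be removed from the hypotheses of the second assertion of Theorem 4.1.

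## References

[1] G. Alberti, A Lusin type theorem for gradients. *J. Funct. Anal.* **100** (1991) 110–118.

[2] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*. Birkhäuser, Boston (1990).

[3] F. Aurenhammer, F. Hoffmann and B. Aronov, Minkowski-type theorems and least-squares clustering. *Algorithmica* **20** (1998) 61–76.

[4] V.F. Demyanov and A.M. Rubinov, *Constructive Nonsmooth Analysis*. Peter Lang, Frankfurt am Main (1995).

[5] M.V. Dolgopolik, Nonsmooth problems of calculus of variations via codifferentiation. *ESAIM: COCV* **20** (2014) 1153–1180.

[6] M.V. Dolgopolik, Constrained nonsmooth problems of the calculus of variations. *ESAIM: COCV* **27** (2021); arXiv:2004.14061.

[7] M.V. Dolgopolik, Codifferentials and quasidifferentials of the expectation of nonsmooth random integrands and two-stage stochastic programming. arXiv:2102.06677.

[8] X. Gu, F. Luo, J. Sun and S.-T. Yau, Variational principles for Minkowski type problems, discrete optimal transport, and discrete Monge–Ampère equations. *Asian J. Math.* **20** (2016) 383–398; arXiv:1302.5472.

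[9] P. Hartman, On functions representable as a difference of convex functions. *Pacific J. Math.* **9** (1959) 707–713.

[10] F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant*. Interscience, New York (1948) 187–204.

[11] J. Komlós, A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* **18** (1967) 217–229.

[12] L. Veselý and L. Zajíček, Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* **289** (1989).

[13] L. Veselý and L. Zajíček, A non-DC function which is DC along all convex curves. *J. Math. Anal. Appl.* **463** (2018) 167–175.
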